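\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\done}{\hfill$\square$}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rad}{rad}

\begin{document}

\title{Radius-margin bounds for online learning of deep networks:\\
a margin in two layers is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Perceptron learns a neuron of margin $\gamma$ with $\gamma^{-2}$ mistakes in any dimension. We determine how many layers of a deep sign network need a margin for a dimension-free guarantee to survive, and what the best guarantee is. With a margin in the first layer only, the optimal mistake bound in dimension $d$ is $\exp(\Theta(d\log(1/\gamma)))$. For fixed $\gamma$ it was previously known only to lie between linear and exponential in $d$. With a margin in the first two layers, it is $(1/\gamma)^{(1/2+o(1))/\gamma^2}$ in the worst case over all dimensions and widths, whatever the remaining layers compute. Each further layer with a margin adds one iteration to the logarithm in the exponent, until the bound settles at $\exp(\Theta(\gamma^{-2}))$. The proofs carry a variance form of the radius-margin bound through the network. We also show that a kernel Perceptron comes within a polynomial of the two-layer optimum.
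\end{abstract}

\section{Introduction}
Deep networks owe much of their expressive power to their width and depth, and their Vapnik-Chervonenkis (VC) dimension grows with both \citep{bartlett2019}. For a single neuron, size can be removed from the analysis altogether. If the data have radius $R$ and margin $\gamma$, then $R^2/\gamma^2$ bounds both the VC dimension \citep{vapnik1998} and the number of mistakes of the Perceptron \citep{novikoff1962}. It is natural to ask what part of this radius-margin bound remains true for networks.

For independent samples there are several answers. \citet{golowich2018} bound the Rademacher complexity by a product of weight norms. \citet{sokolic2017} use the margin in the input space, at a price exponential in the dimension of the data. \citet{wei2020} use stability under perturbations of all layers, together with a norm of each weight matrix. In the online model, \citet{rakhlin2015} give regret bounds for Lipschitz networks that are exponential in the depth, and \citet{doronarad2026} show that, without a margin, even two bounded ReLUs force infinitely many classification mistakes.

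The work closest to ours is by \citet{daniely2025}, who study online learning of sign networks on the unit ball of $\R^d$. When the first layer has margin $\gamma$, they show that the optimal mistake bound is governed by the totally separable packing number $\mathrm{TS}(d,\gamma)$. They place this number between roughly $\max\{d,(\gamma\sqrt d)^{-d}\}$ and $(1.5/\gamma)^d$, so for fixed $\gamma$ its growth in $d$ could be anything from linear to exponential. They then look for restrictions that remove the dimension, and find two. One is that the target depends on few directions. The other is that \emph{every} layer has margin $\gamma$, which gives $\tilde O(\gamma^{-4D-2})$ mistakes at depth $D$; they ask whether the exponential dependence on $D$ is necessary. This leaves the following problem. \emph{How many layers need a margin for learning to be dimension-free, and what is the optimal mistake bound when nothing is assumed about the rest of the network?}

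Our approach comes from \citet{sharma2018}. They propagate a bound on the radius of the data from one layer to the next, and apply the radius-margin argument to the last hidden layer. We use this idea, though none of their theorems. We apply the argument at every layer, with the roles of points and neurons exchanged, and we measure the radius conditionally on a random subset of the neurons. The radius can then be made to shrink from layer to layer, at a cost in information that the radius-margin bound controls.

Our results are the following. First, we prove the conditional radius-margin bound. Next, we show that with a margin in one layer the mistake bound is exponential in $d$ for every $\gamma<1/2$, and is dimension-free exactly when $\gamma>1/2$. We then prove the main result, Theorem~\ref{th:main}. If the first $P\ge2$ layers have margin $\gamma\le 1/2$, the logarithm of the optimal mistake bound is
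\begin{gather*}
\Theta\Big(d\,\ln\Big(1+\frac{L}{d\gamma^2}\Big)\Big),
\qquad L=\underbrace{\ln\cdots\ln}_{P-1}\gamma^{-2}\quad\text{(truncated below at 1)},
\end{gather*}
and in high dimension it is $(L\pm O(\ln(1+L)))/(4\gamma^2)$. The same holds for the VC dimension. From this we obtain the best depth-independent bound for networks with a margin everywhere. Lastly, we show that a margin in two layers makes a network robust to Gaussian input noise, which gives an efficient learner.

\section{Preliminaries}
Inputs lie in the unit ball of $\R^d$, labels lie in a finite set with at least two elements, and $0<\gamma\le1$. Unmarked norms are Euclidean. The entropy $H$ and the mutual information $I$ are in nats. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

Layer $k$ of a network has $h_k$ neurons, where $h_k$ is finite but arbitrary. Neuron $t$ has weights with $\|\w_k^t\|\le1$ and a threshold with $|\theta_k^t|\le1$. Starting from $\phi_0(\x)=\x$, the layers compute
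\begin{gather*}
a_k^t(\x)=\sign\big(\w_k^t\cdot\phi_{k-1}(\x)-\theta_k^t\big)\in\{-1,1\},\qquad
\phi_k(\x)=\frac{1}{\sqrt{h_k}}\big(a_k^1(\x),\dots,a_k^{h_k}(\x)\big).
\end{gather*}
The scaling gives each layer radius one. Without it a margin after the first layer would be no restriction, since it could be enlarged at will by duplicating neurons.

\medskip\noindent\textbf{Margin in the first $P$ layers}: For a given network, let $\X$ be the set of inputs such that
\begin{gather*}
|\w_k^t\cdot\phi_{k-1}(\x)-\theta_k^t|\ge\gamma\qquad\text{for all }k\le P\text{ and }t\le h_k .
\end{gather*}
The label of $\x\in\X$ is $g(\phi_P(\x))$, where $g$ is an \emph{arbitrary} function. It stands for the remaining layers, which may have any depth, weights and activations.

\medskip\noindent\textbf{Mistake bound}: A sequence of labelled examples is admissible if, for some network and some $g$, all its inputs lie in $\X$ and carry their correct labels. In each round the learner sees an input, predicts, and is told the label. We write $M_P(d,\gamma)$ for the least worst-case number of mistakes of a deterministic learner on admissible sequences. The learner knows only $P$, $d$ and $\gamma$.

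\medskip\noindent\textbf{States and VC dimension}: We call $\phi_P(\x)$ the state of $\x$, and write $N_P(d,\gamma)$ for the largest value of $|\phi_P(\X)|$ over all networks. As $g$ is arbitrary, this is the largest size of a set on which every binary labelling is admissible. It is therefore the VC dimension of the class, in the sense of partial concepts \citep{alon2021}. For one layer it is the packing number of \citet{daniely2025}: $N_1(d,\gamma)=\mathrm{TS}(d,\gamma)$. Both $N_P$ and $M_P$ are non-increasing in $P$, because a layer can be absorbed into $g$.

\medskip\noindent\textbf{Conditional radius}: For a random vector $U$ and a random variable $Z$, both taking finitely many values, we put
\begin{gather*}
\rad^2(U\mid Z)=\E\,\|U-\E[U\mid Z]\|^2 .
\end{gather*}

\section{Radius-margin bounds}
This section states the results. All proofs are in the Appendix.

\begin{theorem}\label{th:rm}
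Fix a network and a layer $1\le k\le P$. Let $\x$ be a random point of $\X$ and $Z$ a random variable, both taking finitely many values, with $\rad^2(\phi_{k-1}(\x)\mid Z)\le v$.
\begin{enumerate}
\item[(a)] The outputs $a^1,\dots,a^m$ of any list of neurons of layer $k$ satisfy
\begin{gather}
\sum_{i=1}^m\E\,\Var\big(a^i\mid Z,a^1,\dots,a^{i-1}\big)\le\frac{v}{\gamma^2}.\label{eq:rm}
\end{gather}
\item[(b)] For every $0<u\le1$ there is a random variable $Z'$ with finitely many values such that
\begin{gather}
\rad^2(\phi_k(\x)\mid Z')\le u,\qquad
I(\x;Z')\le I(\x;Z)+\frac{v}{4\gamma^2}\ln\frac{30}{u}.\label{eq:step}
\end{gather}
\end{enumerate}
\end{theorem}

If all $2^m$ sign patterns are equally likely and $Z$ is constant, eq.~\ref{eq:rm} is the familiar $m\le R^2/\gamma^2$. In eq.~\ref{eq:step} the cost is linear in the old squared radius and only logarithmic in the new one. This asymmetry produces the iterated logarithm. Conditioning on random coordinates, as we do in part (b), goes back to the packing bound of \citet{haussler1995} and to the pinning lemmas of \citet{montanari2008} and \citet{raghavendra2012}.

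\medskip\noindent\textbf{From states to mistakes}: The learner does not know which inputs share a state. The next bound shows that finding this out is comparatively cheap. For $P=1$ a bound of this kind is due to \citet{daniely2025}, and our proof follows their scheme of pruning neurons and aggregating experts.

\begin{theorem}\label{th:online}
The numbers $N=N_P(d,\gamma)$ and $M=M_P(d,\gamma)$ satisfy
\begin{gather}
N\le M\le(1+1/\gamma)^d,\qquad M\le 4N\big(10\gamma^{-2}\ln(2M)\big)^P.\label{eq:online}
\end{gather}
\end{theorem}

\noindent\textbf{Effect of a margin in one layer}: A spherical code shows that exponential growth in $d$ is unavoidable, and Theorem~\ref{th:rm} shows where it stops.

\begin{theorem}\label{th:one}
For $d\ge2$ and $\gamma<1/2$,
\begin{gather*}
\mathrm{TS}(d,\gamma)=N_1(d,\gamma)\ge\big(4\gamma(1-\gamma)\big)^{-(d-1)/2}.
\end{gather*}
For all $d\ge1$ and $\gamma\le1/4$, both $\ln N_1(d,\gamma)$ and $\ln M_1(d,\gamma)$ are $\Theta(d\ln(1/\gamma))$. Moreover, $\sup_dM_1(d,\gamma)$ is finite if and only if $\gamma>1/2$.
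\end{theorem}

\noindent\textbf{Effect of a margin in several layers}: Define $\lambda_0(t)=t$ and $\lambda_{j+1}(t)=\max\{1,\ln\lambda_j(t)\}$.

\begin{theorem}\label{th:main}
Let $P\ge2$, $\gamma\le1/2$ and $L=\lambda_{P-1}(\gamma^{-2})$. For every $d\ge1$, both $\ln N_P(d,\gamma)$ and $\ln M_P(d,\gamma)$ are
\begin{gather}
\Theta\Big(d\,\ln\Big(1+\frac{L}{d\gamma^2}\Big)\Big).\label{eq:main}
\end{gather}
For $d\ge\gamma^{-4}$, both are equal to
\begin{gather}
\frac{L\pm O(\ln(1+L))}{4\gamma^2},\label{eq:sharp}
\end{gather}
and the upper bound in eq.~\ref{eq:sharp} holds for every $d$.
\end{theorem}

We draw three consequences.
\begin{enumerate}
\item For $\gamma\le1/2$, a margin in the first two layers removes the dimension, and a margin in the first layer alone does not. The bound is also free of the widths, the total depth and the number of labels.
\item Each additional layer helps. In high dimension, as $\gamma\to0$,
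\begin{gather*}
\ln M_2\sim\frac{\ln(1/\gamma)}{2\gamma^2},\qquad
\ln M_3\sim\frac{\ln\ln(1/\gamma)}{4\gamma^2},\qquad
\ln M_4\sim\frac{\ln\ln\ln(1/\gamma)}{4\gamma^2}.
\end{gather*}
\item After $\log^*(1/\gamma)+O(1)$ layers, a network of any width retains only $O(\gamma^{-2})$ bits about its input. This many bits can be carried through any number of further layers.
\end{enumerate}

\noindent\textbf{Bounds for a margin everywhere}: We now take the extended margin assumption of \citet{daniely2025} and let the depth be arbitrary.

\begin{theorem}\label{th:all}
Let $\gamma\le1/8$ and $d\ge\gamma^{-2}$. Consider sign networks of all depths and widths with one output neuron, on inputs that have margin $\gamma$ at every neuron, including the output. The VC dimension and the optimal mistake bound of this class are $\exp(\Theta(\gamma^{-2}))$. The upper bound holds for every $d$.
\end{theorem}

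At a fixed margin, therefore, the mistake bound does not grow indefinitely with the depth. For shallow networks the bound $\tilde O(\gamma^{-4D-2})$ is the smaller one.

\subsection{Robustness to input noise}
The dimension-free learner of Theorem~\ref{th:online} uses a very large set of experts. We now give an efficient one, which also allows other activations and tolerates bad examples. Consider a binary classifier
\begin{gather*}
F(\x)=G\big(\mathbf W_2\,\sigma(\mathbf W_1\x)/\sqrt{h_1}\big)\in\{-1,1\}.
\end{gather*}
The rows of $\mathbf W_1$ and $\mathbf W_2$ have norm at most one. The map $\sigma$ applies to each of the $h_1$ coordinates its own measurable function with values in $[-1,1]$, and $G$ is any measurable function. Thresholds are absorbed into $\sigma$ and $G$. We call $(\x,y)$ \emph{$\gamma$-stable} if
\begin{gather*}
G\big(\mathbf W_2\,\sigma(\mathbf W_1\x+\xi_1)/\sqrt{h_1}+\xi_2\big)=y
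\qquad\text{whenever }\|\xi_1\|_\infty<\gamma\text{ and }\|\xi_2\|_\infty<\gamma .
\end{gather*}
This is a two-layer analogue of the all-layer margin of \citet{wei2020}. For a sign network it follows from a margin $\gamma$ in the first two layers.

\begin{theorem}\label{th:kernel}
Let $\tau^{-2}=2\gamma^{-2}\ln(32/\gamma^2)$, and run the Perceptron with the kernel $\exp(\x\cdot\x'/\tau^2)$ on any sequence of examples in the unit ball. If all but $B$ of them are $\gamma$-stable for some classifier $F$ as above, the number of mistakes is at most
\begin{gather*}
6B+4\,(32/\gamma^2)^{2/\gamma^2}.
\end{gather*}
\end{theorem}

A round costs one kernel evaluation for each earlier mistake. For $B=0$ and $d\ge\gamma^{-4}$ the bound is $M_2(d,\gamma)^{8+o(1)}$. The proof smooths the classifier with Gaussian noise, as in \citet{cohen2019}. Kernels were used to learn halfspaces by \citet{shalev2011}, and to learn networks, with bounds that grow with the depth, by \citet{zhang2016}.

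\section{Conclusion}
We determined the logarithm of the optimal mistake bound, and of the VC dimension, for networks with a margin in their first $P$ layers. For $\gamma\le1/4$ the answer is tight up to absolute constants for all $P$ and $d$. For each fixed $P\ge2$ in high dimension, its leading constant as $\gamma\to0$ is exact. Two questions remain. For $P=1$, small $\gamma$ and large $d$, we locate the coefficient of $d\ln(1/\gamma)$ only between $1/2$ and $1$. For $P\ge3$, we do not know an efficient learner that attains eq.~\ref{eq:main}.

\appendix
\section*{Appendix}
Throughout the Appendix, $n=\gamma^{-2}$. It need not be an integer.

\subsection*{Proof of Theorem \ref{th:rm}}
\textbf{Part (a)}: Write $U=\phi_{k-1}(\x)$ and $\mu_i=\E[U\mid Z,a^1,\dots,a^i]$. Condition on $Z,a^1,\dots,a^{i-1}$, and let $p$ be the conditional probability that $a^i=1$. The conditional variance of $a^i$ is $4p(1-p)$. If $0<p<1$, then $\mu_i$ takes two values $\mu^+$ and $\mu^-$. For the neuron $(\w,\theta)$ that computes $a^i$, the margin gives $\w\cdot\mu^+\ge\theta+\gamma$ and $\w\cdot\mu^-\le\theta-\gamma$. Hence the conditional mean of $\|\mu_i-\mu_{i-1}\|^2$ is
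\begin{gather*}
p(1-p)\|\mu^+-\mu^-\|^2\ge\gamma^2\cdot4p(1-p).
\end{gather*}
If $p\in\{0,1\}$, the increment and the variance both vanish. Martingale increments are orthogonal, so
\begin{gather*}
\sum_{i=1}^m\E\|\mu_i-\mu_{i-1}\|^2=\E\|\mu_m-\mu_0\|^2\le\E\|U-\mu_0\|^2\le v,
\end{gather*}
which proves eq.~\ref{eq:rm}.

\medskip\noindent\textbf{Part (b)}: Put $S=vn$ and $m=\lfloor S/u\rfloor$. Draw neurons $t_1,\dots,t_{m+1}$ of layer $k$ uniformly, independently of each other and of $(\x,Z)$. Let
\begin{gather*}
Z_i=\big(Z,t_1,a_k^{t_1}(\x),\dots,t_i,a_k^{t_i}(\x)\big),\qquad
V_i=\rad^2(\phi_k(\x)\mid Z_i),\qquad Z'=Z_m .
\end{gather*}
By the scaling of $\phi_k$,
\begin{gather*}
V_i=\frac1{h_k}\sum_{t=1}^{h_k}\E\Var(a_k^t\mid Z_i)=\E\Var\big(a_k^{t_{i+1}}\mid Z_i,t_{i+1}\big).
\end{gather*}
Applying part (a) to each fixed list $t_1,\dots,t_{m+1}$ and averaging gives $V_0+\dots+V_m\le S$. The sequence $V_i$ is non-increasing, so $V_m\le S/(m+1)\le u$.

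It remains to bound the information. A bit with bias $p$ and $\nu=p(1-p)$ has entropy
\begin{gather*}
\nu\ln\frac1\nu+p^2\ln\frac1p+(1-p)^2\ln\frac1{1-p}\le\nu\ln\frac{e^2}{\nu}=:\psi(\nu),
\end{gather*}
where we used $\ln z\le z-1$. The function $\psi$ is concave. By the chain rule and Jensen's inequality, with $S'=V_0+\dots+V_{m-1}\le S$,
\begin{gather*}
I(\x;Z')-I(\x;Z)\le\sum_{i=0}^{m-1}H\big(a_k^{t_{i+1}}\mid Z_i,t_{i+1}\big)
\le\sum_{i=0}^{m-1}\psi(V_i/4)\le\frac{S'}4\ln\frac{4e^2m}{S'}\le\frac{S'}4\ln\frac{4e^2S}{uS'} .
\end{gather*}
If $S'=0$ the left side is zero. Otherwise the last expression is increasing in $S'$ on $(0,S]$, so it is at most $(S/4)\ln(4e^2/u)$. Since $4e^2<30$, eq.~\ref{eq:step} follows.\done

\subsection*{Proof of Theorem \ref{th:online}}
\textbf{The first two inequalities}: An adversary can present $N$ inputs with distinct states and contradict every prediction, so $M\ge N$. Two points of $\X$ at distance less than $2\gamma$ agree on the first layer, and hence have the same label. Consider the learner that stores the examples on which it errs and predicts by the nearest stored example. Its stored points are $2\gamma$-separated. Comparing volumes, there are at most $(1+1/\gamma)^d$ of them.

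\medskip\noindent\textbf{Simulating a neuron}: Fix an integer $T\ge2$ and let $K=\lceil4n\ln(2T)\rceil$, so that $6\le K\le5n\ln(2T)$. A \emph{procedure} reads up to $T$ inputs, without labels, and outputs a sign after each. We claim that for each $k$ there is a family $\mathcal E_k$ of procedures with $\ln|\mathcal E_k|\le(2K)^k$ and the following property. Take any neuron in layer $k$ of any network, and any sequence of at most $T$ inputs with margin $\gamma$ at this neuron and in all earlier layers. Then some member of $\mathcal E_k$ reproduces the outputs of the neuron on the sequence.

For $k=1$, the Perceptron on the vectors $(\x,1)$ learns the neuron with at most $4n$ mistakes. As in \citet{bendavid2009}, we take one procedure for each set of at most $4n$ rounds. In those rounds it reverses the Perceptron's prediction and updates, and in the others it follows the prediction. The true set of mistakes reproduces the neuron, and $\ln|\mathcal E_1|\le4n\ln(T+1)\le K$.

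For $k>1$, Cauchy-Schwarz gives $\w\cdot\phi_{k-1}=\sum_tc_ta_{k-1}^t$ with $\sum_t|c_t|\le1$. This is the mean of a random function chosen from $\pm a_{k-1}^t$ and the constants $\pm1$. Each of these functions is computed by a possible neuron of layer $k-1$ with margin $\gamma$. By Hoeffding's inequality, the average of $K$ independent draws deviates from the mean by $\gamma$ or more at a given input with probability at most $2e^{-K/(2n)}<1/T$. So on the whole sequence the neuron equals a threshold applied to the sum of some $K$ such functions. There are at most $K+2$ distinct thresholds. Hence we may take $\ln|\mathcal E_k|\le K\ln|\mathcal E_{k-1}|+\ln(K+2)\le(2K)^k$, which proves the claim.

\medskip\noindent\textbf{The learner}: An expert is an $N$-tuple of members of $\mathcal E_P$. It predicts the label seen the last time its tuple produced the current sign pattern, and a fixed label if the pattern is new. An admissible sequence has at most $N$ states. At most $N-1$ neurons of layer $P$ suffice to distinguish them, since neurons can be added one at a time so that each refines the partition. Thus, on an admissible sequence of length $T$, some expert errs at most $N$ times.

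We run weighted majority \citep{littlestone1994}: predict a label of largest weight, and halve the weights of the experts that were wrong. Each mistake multiplies the total weight by at most $3/4$. In $T$ rounds this algorithm therefore makes at most
\begin{gather}
\frac{N(2K)^P+N\ln2}{\ln(4/3)}\le4N\big(10n\ln(2T)\big)^P\label{eq:wm}
\end{gather}
mistakes.

Suppose that $T$ exceeds the right side of eq.~\ref{eq:wm}. Let a second learner keep the list of examples on which it has erred, and predict as weighted majority would after that list. If the list ever reached length $T$, it would be an admissible sequence on which weighted majority errs $T$ times. So $M<T$. If $M\ge2$, the choice $T=M$ thus cannot exceed the right side of eq.~\ref{eq:wm}, which is the last inequality of eq.~\ref{eq:online}. For $M=1$ that inequality is trivial.\done

\subsection*{Proof of Theorem \ref{th:one}}
We use two standard constructions, both of which are needed again later.

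\begin{lemma}\label{lem:sphere}
For $b\ge2$ and $0<\alpha<1/2$, there are at least $(4\alpha(1-\alpha))^{-(b-1)/2}$ unit vectors in $\R^b$ with pairwise inner products at most $1-2\alpha$.
\end{lemma}
\textbf{Proof}: Take a maximal such set. The caps $\{\mathbf z:\mathbf z\cdot\mathbf u>1-2\alpha\}$ around its members $\mathbf u$ cover the sphere. With $\beta=\sqrt{4\alpha(1-\alpha)}$, the area of a cap is proportional to
\begin{gather*}
\int_0^\beta\frac{z^{b-2}\,dz}{\sqrt{1-z^2}}=\beta^{b-1}\int_0^1\frac{z^{b-2}\,dz}{\sqrt{1-\beta^2z^2}} .
\end{gather*}
It is thus at most $\beta^{b-1}$ times the area of a hemisphere, which is the case $\beta=1$.\done

\begin{lemma}\label{lem:grid}
For all $P$ and $d$, we have $\ln N_P(d,\gamma)\ge\frac d3\ln(1+n/d)$.
\end{lemma}
\textbf{Proof}: Suppose $d\le n$ and put $m=\lfloor\sqrt{n/d}\rfloor$. Take the grid with $m+1$ equally spaced values from $-1/\sqrt d$ to $1/\sqrt d$ in each coordinate. The $dm$ coordinate hyperplanes midway between consecutive values separate its points with margin $1/(m\sqrt d)\ge\gamma$. They form the first layer. Every later layer copies the one before it, with margin $1/\sqrt{dm}\ge\gamma$. This gives $(m+1)^d$ states, and $(m+1)^3\ge2n/d\ge1+n/d$. If $d>n$, we use $\lfloor n\rfloor$ coordinates and get $\ln N_P\ge\lfloor n\rfloor\ln2\ge n/3\ge\frac d3\ln(1+n/d)$.\done

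\medskip\noindent\textbf{Margins up to $1/2$}: Apply Lemma~\ref{lem:sphere} with $b=d$ and $\alpha=\gamma$. For each vector $\mathbf u$ of the set, the neuron $(\mathbf u,1-\gamma)$ has margin $\gamma$ on the whole set and fires only at $\mathbf u$. This proves the first claim. For $\gamma\le1/4$ it gives $\ln N_1=\Omega(d\ln(1/\gamma))$ when $d\ge2$, and Lemma~\ref{lem:grid} covers $d=1$. Theorem~\ref{th:online} gives the matching upper bound. For every $\gamma\le1/2$ the standard basis shows $N_1\ge d$, so $M_1$ is unbounded in $d$.

\medskip\noindent\textbf{Margins above $1/2$}: Let $\x$ be uniform on $N=N_1(d,\gamma)$ inputs with distinct states, and reveal all the neurons in turn. The successive splits of the inputs form a binary tree with $N$ leaves. A split into parts of sizes $i\le j$ contributes $\frac4N\cdot\frac{ij}{i+j}$ to the left side of eq.~\ref{eq:rm}. Write $\mathsf H_i=1+\frac12+\dots+\frac1i$. Then
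\begin{gather*}
\frac{ij}{i+j}+\mathsf H_{i+j}-\mathsf H_j\ge\frac{i(j+1)}{i+j}\ge\frac{i+1}2\ge\mathsf H_i,
\end{gather*}
where the middle inequality is equivalent to $(i-1)(j-i)\ge0$. By induction on the tree, the sum of $ij/(i+j)$ over all splits is at least $N-\mathsf H_N$. Eq.~\ref{eq:rm} with $v=1$ now gives $1-\mathsf H_N/N\le1/(4\gamma^2)$. For $\gamma>1/2$ this bounds $N$ in terms of $\gamma$ alone, and eq.~\ref{eq:online} then bounds $M_1$.\done

\subsection*{Proof of Theorem \ref{th:main}}
Here $n\ge4$. Let $P^*\ge2$ be the largest $P$ for which the untruncated $(P-1)$-fold logarithm of $n$ is at least one. At $P=P^*$ we have $1\le L<e$, and for $P>P^*$ we have $L=1$. So for $P>P^*$ the upper bounds follow from those for $P^*$ by monotonicity, and the lower bounds follow from Lemma~\ref{lem:grid}. We may therefore assume $P\le P^*$. Define
\begin{gather*}
L_1=L\ge1,\qquad L_{k+1}=e^{L_k}\ge2L_k .
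\end{gather*}
Then $L_{P-1}=\ln n$, $L_P=n$ and $P\le1+\log_2n$.

\medskip\noindent\textbf{Upper bound on the number of states}: Let $\x$ be uniform on $N=N_P(d,\gamma)$ inputs with distinct states. Fix $0<r\le1$. If $r=1$, let $Z_0$ be constant. If $r<1$, let $Z_0$ be the point nearest to $\x$ in an $r$-net of the unit ball of size at most $(1+2/r)^d$. In both cases $\rad^2(\x\mid Z_0)\le r^2$. Put
\begin{gather*}
v_0=r^2,\qquad v_k=\frac{r^2}{2L_kL_{k+1}}\quad(1\le k\le P-1).
\end{gather*}
Applying Theorem~\ref{th:rm}(b) to layers $1,\dots,P-1$ in turn, we obtain $Z$ with
\begin{gather*}
\rad^2(\phi_{P-1}(\x)\mid Z)\le v_{P-1},\qquad
I(\x;Z)\le H(Z_0)+\frac n4\sum_{k=1}^{P-1}v_{k-1}\ln\frac{30}{v_k}.
\end{gather*}
Let $\kappa=1+2\ln(1/r)$. Then $\ln(30/v_k)\le\kappa(L_k+\ln L_k+\ln60)\le6\kappa L_k$. The term $k=1$ of the sum is at most $r^2\kappa(L+\ln L+5)$. A term with $k\ge2$ is at most $3r^2\kappa/L_{k-1}$, and these terms add up to at most $6r^2\kappa$. Hence
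\begin{gather}
I(\x;Z)\le H(Z_0)+\frac{nr^2\kappa}{4}\,(L+\ln L+11).\label{eq:info}
\end{gather}

Inputs with different states are separated by a neuron of layer $P$, so their images under $\phi_{P-1}$ are at least $2\gamma$ apart. We guess $\x$ to be the input whose image is nearest to $\E[\phi_{P-1}(\x)\mid Z]$. By Markov's inequality the guess is wrong with probability at most $nv_{P-1}\le1/(2L)$. Fano's inequality gives $(1-\frac1{2L})\ln N\le I(\x;Z)+\ln2$, and therefore
\begin{gather}
\ln N\le(1+1/L)\big(I(\x;Z)+\ln2\big).\label{eq:fano}
\end{gather}

With $r=1$, eqs.~\ref{eq:info} and \ref{eq:fano} give $\ln N\le\frac n4(L+O(\ln(1+L)))$ for every $d$. This is the upper bound in eq.~\ref{eq:sharp}, and it implies the one in eq.~\ref{eq:main} when $d\ge nL$. When $d<nL$ we take $r=d/(nL)$. Since $r^2\kappa\le2r$ and $L+\ln L+11\le12L$, eq.~\ref{eq:info} gives
\begin{gather*}
I(\x;Z)\le d\ln(1+2nL/d)+6d=O\big(d\ln(1+nL/d)\big),
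\end{gather*}
and eq.~\ref{eq:fano} gives the same bound for $\ln N$.

\medskip\noindent\textbf{Upper bound on the number of mistakes}: By eq.~\ref{eq:online}, the number $z=\ln(2M_P)$ satisfies
\begin{gather*}
z\le\ln(8N)+P\ln(10n)+P\ln z .
\end{gather*}
We have $P\ln z\le z/2+P\ln(2P)$, $P=O(\ln n)$ and $\ln N=O(n\ln n)$, so $z=O(n\ln n)$. Substituting this back gives $\ln M_P\le\ln N+O(\ln^2n)$. The extra term is absorbed in eq.~\ref{eq:sharp}. It is also absorbed in eq.~\ref{eq:main} when $d\ge\sqrt n$, because then $d\ln(1+nL/d)\ge\sqrt n\ln(1+\sqrt n)$. When $d<\sqrt n$ we use instead $\ln M_P\le d\ln(1+\sqrt n)\le d\ln(1+nL/d)$.

\medskip\noindent\textbf{The construction for the lower bound}: The \emph{indicator layer} of a word in $[q]^s$ has $sq$ neurons, and neuron $(i,c)$ outputs $+1$ exactly when the $i$-th symbol is $c$. The layers we build decode a concatenated code \citep{forney1966} one level at a time.

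\begin{lemma}\label{lem:tower}
Suppose that $L$ exceeds a sufficiently large absolute constant. Let $q=\lfloor e^L/L^3\rfloor$, and let $s$ be an integer with $n/L^3\le s\le n$. There is a set $\mathcal C\subseteq[q]^s$ with $\ln|\mathcal C|\ge s(L-11\ln L)$, and there are layers $2,\dots,P$, such that the following holds. When layer 1 is the indicator layer of a word of $\mathcal C$, layers $2,\dots,P$ have margin $\gamma$, and distinct words have distinct states.
\end{lemma}
\textbf{Proof}: For $1\le k\le P-1$ put $q_k=\lfloor L_{k+1}/L_k^3\rfloor$ and $L_k'=L_k-4\ln L_k$. A word in $[q_k]^m$ is within relative Hamming distance $1/L_k$ of at most $2^mq_k^{m/L_k}$ words. A greedy choice therefore gives, for every $m$, a code of length $m$ and relative distance at least $1/L_k$ whose size has logarithm at least
\begin{gather}
m\big((1-1/L_k)\ln q_k-\ln2\big)\ge mL_k' .\label{eq:gv}
\end{gather}
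Set $s_1=s$, and for $k\le P-2$ set $m_k=\lceil L_{k+1}/L_k'\rceil$ and $s_{k+1}=\lfloor s_k/m_k\rfloor$. At the last level set $m_{P-1}=s_{P-1}$, $s_P=1$ and $q_P=\lceil\exp(s_{P-1}L'_{P-1})\rceil$.

We first estimate these numbers. For $k\le P-2$ we have $m_k\ge L_{k+1}/L_k$, so
\begin{gather}
s_kL_k\le sL\qquad\text{for all }k\le P-1.\label{eq:size}
\end{gather}
For $k\le P-2$ we also have $L_{k+1}/m_k\ge L_k'-(L_k')^2/L_{k+1}\ge L_k-5\ln L_k$. With eq.~\ref{eq:size} this gives
\begin{gather*}
s_{k+1}L_{k+1}\ge s_kL_k-5sL\frac{\ln L_k}{L_k}-L_{k+1},\qquad
\ln q_P\ge s_{P-1}L_{P-1}-5sL\frac{\ln L_{P-1}}{L_{P-1}} .
\end{gather*}
For large $L$ we have $\sum_k(\ln L_k)/L_k\le2(\ln L)/L$. Also $\sum_{k\le P-2}L_{k+1}\le2\ln n\le s$, because $s\ge n/\ln^3n$ and $n\ge e^L$ is large. So $\ln q_P$, and each $s_kL_k$ with $k\le P-1$, is at least $s(L-11\ln L)>0$. In particular $s_k\ge1$ and $m_k\le s_k$ for $k\le P-1$.

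By eq.~\ref{eq:gv} we can assign to each symbol of $[q_{k+1}]$ a codeword in $[q_k]^{m_k}$, with relative distances at least $1/L_k$. For $k\le P-2$ this uses $\ln q_{k+1}\le L_{k+1}\le m_kL_k'$. A word in $[q_{k+1}]^{s_{k+1}}$ now expands into a word in $[q_k]^{s_k}$: we replace each symbol by its codeword and pad with a fixed symbol. Starting from one symbol of $[q_P]$ and expanding repeatedly gives a word at every level. Let $\mathcal C$ consist of the $q_P$ words obtained at level 1.

We make layer $k+1$ the indicator layer of the word at level $k+1$. Its neuron $(i,c)$ puts weight $1/\sqrt{m_k}$ on each of the $m_k$ neurons of layer $k$ that spell the codeword of $c$ in the $i$-th block, and weight zero elsewhere. If the block differs from this codeword in a fraction $\delta$ of its positions, then
\begin{gather*}
\w\cdot\phi_k=(1-2\delta)A_k,\qquad A_k=\sqrt{m_k/(s_kq_k)}\le1 .
\end{gather*}
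Here $\delta=0$ or $\delta\ge1/L_k$. The threshold $(1-1/L_k)A_k$ therefore gives the correct output with margin $A_k/L_k$. For $k\le P-2$, by eq.~\ref{eq:size},
\begin{gather*}
\frac{L_k^2}{A_k^2}=\frac{s_k}{m_k}\,q_kL_k^2\le\frac{sL}{L_{k+1}}\cdot\frac{L_{k+1}}{L_k}\le n .
\end{gather*}
For $k=P-1$ the same quantity equals $q_{P-1}L_{P-1}^2\le n$. So every margin is at least $\gamma$. Layer $P$ displays the starting symbol, so the states are distinct.\done

\medskip\noindent\textbf{The first layer}: Let $\mathbf u_1,\dots,\mathbf u_q$ be unit vectors in $\R^b$ with pairwise inner products at most $1-2\alpha$. We represent a word $(c_1,\dots,c_s)$ by the unit vector $(\mathbf u_{c_1},\dots,\mathbf u_{c_s})/\sqrt s$. Neuron $(i,c)$ has weights $\mathbf u_c$ on the $i$-th block and threshold $(1-\alpha)/\sqrt s$. These neurons compute the indicator layer with margin $\alpha/\sqrt s$. For $L$, $q$ and $s$ as in Lemma~\ref{lem:tower}, we conclude that
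\begin{gather}
sb\le d\quad\text{and}\quad s\le\alpha^2n\qquad\Longrightarrow\qquad\ln N_P(d,\gamma)\ge s(L-11\ln L).\label{eq:low}
\end{gather}

\noindent\textbf{Lower bound in eq.~\ref{eq:sharp}}: There is nothing to prove when $L$ is bounded by a constant. Otherwise take orthonormal vectors, so that $b=q$ and $\alpha=1/2$, and let $s=\lfloor n/4\rfloor$. Then $sb\le n^2\le d$, and eq.~\ref{eq:low} gives $\ln N_P\ge\frac n4(L-O(\ln L))$.

\medskip\noindent\textbf{Lower bound in eq.~\ref{eq:main}}: Lemma~\ref{lem:grid} suffices when $L$ is bounded by a constant. It also suffices when $d\le n/L$, since then $1+nL/d\le(1+n/d)^2$. So assume that $L$ is large and that $t=nL/d$ is less than $L^2$. Put
\begin{gather*}
\rho=\frac{16t}{\ln(1+t)},\qquad\alpha=\rho^{-1/2},\qquad s=\lfloor n/\rho\rfloor,\qquad b=\lfloor d/s\rfloor .
\end{gather*}
The inequality $\ln(1+t)\le t/\sqrt{1+t}$ gives $\rho\ge16\sqrt{1+t}$. As $\rho$ increases with $t$, we also have $\rho\le L^3/2$. Since $n\ge e^L$, it follows that $s\ge n/(2\rho)\ge n/L^3$. Next, $d/s\ge d\rho/n=16L/\ln(1+t)\ge4$, and so $b-1\ge d/(2s)\ge8L/\ln(1+t)$. The number of vectors given by Lemma~\ref{lem:sphere} thus has logarithm at least
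\begin{gather*}
\frac{b-1}{2}\ln\frac1{4\alpha}=\frac{b-1}4\ln\frac\rho{16}\ge\frac{b-1}8\ln(1+t)\ge L\ge\ln q .
\end{gather*}
Hence eq.~\ref{eq:low} applies, and
\begin{gather*}
\ln N_P(d,\gamma)\ge\frac{sL}2\ge\frac{nL}{4\rho}=\frac d{64}\ln\Big(1+\frac{nL}d\Big).
\end{gather*}
Both lower bounds carry over to $M_P\ge N_P$.\done

\subsection*{Proof of Theorem \ref{th:all}}
\textbf{Upper bound}: The output neuron can be followed by any number of one-neuron layers that copy it with margin one. The class is therefore contained in the class of Theorem~\ref{th:main} for every $P$. We choose $P$ with $L=1$ and get the bound $\exp(O(n))$.

\medskip\noindent\textbf{Lower bound}: Let $s=\lfloor n/2\rfloor\ge32$. For a fixed $\mathbf c\in\{-1,1\}^s$, Hoeffding's inequality shows that at most a fraction $2e^{-s/8}$ of the sign vectors $\mathbf c'$ have $|\mathbf c\cdot\mathbf c'|>s/2$. A greedy choice thus gives a set $\mathcal C$ of at least $e^{s/8}/2\ge e^{s/10}$ sign vectors with $|\mathbf c\cdot\mathbf c'|\le s/2$ for distinct members. We shatter the inputs $\mathbf c/\sqrt s$, $\mathbf c\in\mathcal C$.

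Every hidden layer has $2s$ neurons. Half of them hold $\mathbf c$, and are copied forward with margin at least $1/\sqrt{2s}\ge\gamma$. The other half are copies of a flag $f$. In the first layer $f=-1$, computed with zero weights and threshold one. For each $\mathbf c^*$ that is to be labelled $+1$ we add one layer, whose flag neurons have weights $(\mathbf c^*,1,\dots,1)/\sqrt{2s}$ and threshold $-1/8$. Their weighted sum is $(\mathbf c^*\cdot\mathbf c/s+f)/2$. This is non-negative if $f=1$ or $\mathbf c=\mathbf c^*$, and at most $-1/4$ otherwise. So the margin is at least $1/8$, and the last flag is the desired label. The output neuron copies it.\done

\subsection*{Proof of Theorem \ref{th:kernel}}
Let $(\x,y)$ be $\gamma$-stable and let $\mathbf z$ be a standard Gaussian vector in $\R^d$. Call a row $\w$ of $\mathbf W_1$ disturbed if $|\tau\,\w\cdot\mathbf z|\ge\gamma$. This has probability at most $2e^{-\gamma^2/(2\tau^2)}=\gamma^2/16$. By Markov's inequality, with probability at least $3/4$ the fraction of disturbed rows is less than $\gamma^2/4$.

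On that event, let $\xi_1$ agree with $\tau\mathbf W_1\mathbf z$ on the undisturbed rows and vanish on the others. The vector
\begin{gather*}
\Delta=\big(\sigma(\mathbf W_1(\x+\tau\mathbf z))-\sigma(\mathbf W_1\x+\xi_1)\big)/\sqrt{h_1}
\end{gather*}
is supported on the disturbed rows and has entries of size at most $2/\sqrt{h_1}$. Hence $\|\Delta\|<\gamma$, and $\xi_2=\mathbf W_2\Delta$ has $\|\xi_2\|_\infty<\gamma$. Stability gives $F(\x+\tau\mathbf z)=y$. Thus $y\,\E F(\x+\tau\mathbf z)\ge1/2$ for stable examples, while the same quantity is at least $-1$ for all examples.

In the space $L^2$ of the standard Gaussian measure, define
\begin{gather*}
\Psi_{\x}(\mathbf z)=\exp\Big(\frac{\x\cdot\mathbf z}{\tau}-\frac{\|\x\|^2}{2\tau^2}\Big),\qquad F_\tau(\mathbf z)=F(\tau\mathbf z).
\end{gather*}
Gaussian integration gives $\langle\Psi_{\x},\Psi_{\x'}\rangle=\exp(\x\cdot\x'/\tau^2)$ and $\langle F_\tau,\Psi_{\x}\rangle=\E F(\x+\tau\mathbf z)$. Moreover $\|F_\tau\|=1$ and $\|\Psi_{\x}\|^2\le R^2$, where $R^2=e^{1/\tau^2}=(32/\gamma^2)^{2/\gamma^2}$.

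After $m$ mistakes, the Perceptron's vector is the sum of $y\Psi_{\x}$ over those mistakes. Each update increases its squared norm by at most $R^2$. Taking its inner product with $F_\tau$ gives
\begin{gather*}
\frac{m-3B}2\le R\sqrt m\le\frac m4+R^2,
\end{gather*}
and so $m\le6B+4R^2$.\done

\end{document}
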